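\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\od}{\otimes d}
\newcommand{\ov}{\overline}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{\textnormal{T}}

\begin{document}

\title{On decompositions of conjugate partial-symmetric tensors\\ by univariate interpolation}
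\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conjugate partial-symmetric (CPS) tensors extend Hermitian matrices to every even order. Fu, Jiang and Li showed by an explicit construction that each of them is a real linear combination of rank-one CPS tensors. We give a constructive proof of this theorem in a few lines, for all orders and dimensions, using only polynomials in one variable. The idea is that every CPS tensor arises from one fixed rank-one tensor by applying a real polynomial to each entry. The vectors of the decomposition are thus known in advance, and its weights are the coefficients of a Lagrange interpolation polynomial. The same proof covers partial-symmetric tensors, exhibits a basis of rank-one tensors, and gives rational decompositions for rational data.

\vspace{0.25cm}
\noindent {\bf Keywords:} conjugate partial-symmetric tensor, rank-one decomposition, Lagrange interpolation, symmetric subspace

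\vspace{0.25cm}
\noindent {\bf Mathematics Subject Classification:} 15A69, 15B57, 41A05
\end{abstract}

\section{Introduction}\label{sec:intro}

A Hermitian matrix is a real linear combination of matrices $\ov\ba\otimes\ba$, as one sees from its spectral decomposition. In higher orders, the place of Hermitian matrices is taken by the {\em conjugate partial-symmetric} (CPS) tensors, which Jiang et al.~\cite{JLZ16} introduced to represent real-valued complex forms. Aubry et al.~\cite{ADJZ13} met such forms in the design of radar waveforms, and Derksen et al.~\cite{DFLW17} used the same tensors, under the name of bisymmetric Hermitian tensors, to study entanglement. Their basic structural property is the main theorem of Fu et al.~\cite[Theorem 3.2]{FJL18}: a tensor of order $2d$ is CPS exactly when it is a real linear combination of tensors $\ov\ba^{\od}\otimes\ba^{\od}$.

Several routes to this theorem are known. Fu et al.~\cite{FJL18} split a CPS tensor into terms $\pm\ov{\mathcal Z}\otimes\mathcal Z$ with $\mathcal Z$ symmetric, wrote each $\mathcal Z$ as a sum of $d$-th powers, and finished with an identity of Hilbert type. The proof of that identity takes two Vandermonde systems, two families of random roots of unity, and a distinction between odd and even $d$. Huang and Yang~\cite{HY21} shortened the construction for $d=2$. In quantum information the statement was known earlier, in terms of operators on the symmetric subspace, and Harrow~\cite[Theorem 3 and Section 1.1]{H13} gave a much shorter proof in two stages. He first showed that powers span the symmetric tensors, by differentiation and induction on the number of variables, and then recovered the mixed terms $\ov\ba^{\od}\otimes\bb^{\od}$ by integrating over phases. Another short route is to take orthogonal complements. This turns the theorem into the equivalent, well-known fact that a CPS tensor is determined by its form, which in turn is proved by differentiation or polarization in several variables; see Lewin et al.~\cite[Lemma 4.1 and Appendix A]{LNR15}. That route shows that a decomposition exists but does not exhibit one.

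In this paper we prove the theorem, including its constructive part, by one interpolation in one variable. We write down a rank-one CPS tensor whose entries are all different, apart from the equalities forced by symmetry. Any CPS tensor is then an entrywise polynomial of this tensor. Since entrywise powers of a rank-one CPS tensor are again of that form, the monomials of the polynomial are the terms of the decomposition. Only two facts are used: a nonzero univariate polynomial has finitely many roots, and values at $m$ distinct points are interpolated by exactly one polynomial of degree less than $m$. In contrast to~\cite{FJL18,H13,HY21}, no preliminary decomposition of symmetric tensors is needed. In contrast to the orthogonality argument, no identity theorem in several variables is needed, and both the vectors and the weights are given by formulas.

The device of taking entrywise powers of a point that separates monomials is borrowed from sparse polynomial interpolation, where it is due to Grigoriev and Karpinski~\cite{GK87} and Ben-Or and Tiwari~\cite{BT88}. The closest work on our problem concerns dimension two, that is, a single quantum spin. There Weigert~\cite{W99} showed that $(d+1)^2$ generic coherent-state projectors form a basis, and Heiss and Weigert~\cite{HW00} studied explicit configurations, including points on a spiral, for which a Vandermonde matrix appears. Our contribution is to carry this idea to every dimension, with a separating vector whose verification takes one sentence, and to observe that it then proves the whole theorem.

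Section~\ref{sec:prep} fixes the notation. The complete proof is in Section~\ref{sec:dec}, and its consequences for computation and rank are in Section~\ref{sec:rank}. Section~\ref{sec:example} works through an example.

\section{Preparations}\label{sec:prep}

Vectors are written in boldface and tensors in calligraphic letters. The imaginary unit is $\ii$, and a bar denotes entrywise conjugation. We fix positive integers $n$ and $d$, and let $\C^{n^{2d}}$ be the space of complex tensors of dimension $n$ and order $2d$. An entry of $\TT\in\C^{n^{2d}}$ is written $\TT_{IJ}$, where the tuples $I,J\in\{1,\dots,n\}^d$ hold the first $d$ and the last $d$ indices.

\begin{definition}[Jiang et al.~\cite{JLZ16}]\label{def:cps}
A tensor $\TT\in\C^{n^{2d}}$ is partial-symmetric (PS) if $\TT_{IJ}$ does not change when $I$ is reordered or $J$ is reordered. It is conjugate partial-symmetric (CPS) if, in addition, $\TT_{IJ}=\ov{\TT_{JI}}$ for all $I$ and $J$.
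\end{definition}

Let $\I$ be the set of nondecreasing tuples in $\{1,\dots,n\}^d$, and put
$$
m:=|\I|^2=\binom{n+d-1}{d}^2 .
$$
Two PS tensors are equal as soon as they agree in the $m$ positions $(I,J)\in\I\times\I$.

For $\bx\in\C^n$ and $I=(i_1,\dots,i_d)$, we abbreviate $x_I:=x_{i_1}\cdots x_{i_d}$. Then
\begin{equation}\label{eq:entry}
\left(\ov\bx^{\od}\otimes\bx^{\od}\right)_{IJ}=\ov{x_I}\,x_J .
\end{equation}
This tensor visibly satisfies Definition~\ref{def:cps}, and so does any real linear combination of such tensors.

\section{Partial-symmetric decomposition and rank}\label{sec:main}

We first prove the decomposition theorem for CPS and PS tensors, and then examine the size and the cost of the decomposition.

\subsection{Decomposition by interpolation}\label{sec:dec}

We begin with a vector for which the entries in~\eqref{eq:entry} are as distinct as symmetry allows.

\begin{lemma}\label{thm:nodes}
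Let $\bu=(t+\ii,\,t+2\ii,\,\dots,\,t+n\ii)^{\T}$. For all but finitely many $t\in\R$, the $m$ numbers $\ov{u_I}\,u_J$ with $I,J\in\I$ are distinct.
\end{lemma}
\begin{proof}
Counting indices with multiplicity, we have
\begin{equation}\label{eq:nodes}
\ov{u_I}\,u_J=\prod_{k\in I}(t-k\ii)\prod_{k\in J}(t+k\ii).
\end{equation}
These $m$ polynomials in $t$ are distinct, because the roots in the upper half-plane determine $I$ and the roots in the lower half-plane determine $J$. Hence any two of them agree at only finitely many $t$.
\end{proof}

The first sentence of the next theorem is~\cite[Theorem 3.2]{FJL18}, and the rest is the construction.

\begin{theorem}\label{thm:cps}
The CPS tensors in $\C^{n^{2d}}$ are exactly the finite real linear combinations of tensors $\ov\ba^{\od}\otimes\ba^{\od}$ with $\ba\in\C^n$. More precisely, fix any $\bu\in\C^n$ for which the numbers $z_{IJ}:=\ov{u_I}\,u_J$ with $I,J\in\I$ are distinct, and let $\ba_j:=(u_1^j,\dots,u_n^j)^{\T}$. Then every CPS tensor $\TT$ can be written as
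\begin{equation}\label{eq:dec}
\TT=\sum_{j=0}^{m-1}\lambda_j\,\ov{\ba_j}^{\od}\otimes{\ba_j}^{\od}
\end{equation}
with unique $\lambda_0,\dots,\lambda_{m-1}\in\R$.
\end{theorem}
\begin{proof}
Real linear combinations are CPS by~\eqref{eq:entry}, and $\bu$ exists by Lemma~\ref{thm:nodes}. Let $\TT$ be CPS. By~\eqref{eq:entry}, the $(I,J)$ entry of $\ov{\ba_j}^{\od}\otimes{\ba_j}^{\od}$ is $(z_{IJ})^j$. So~\eqref{eq:dec} says precisely that the polynomial $p(z)=\sum_{j=0}^{m-1}\lambda_jz^j$ satisfies
\begin{equation}\label{eq:interp}
p(z_{IJ})=\TT_{IJ}\quad\forall\, I,J\in\I.
\end{equation}
As the $m$ nodes $z_{IJ}$ are distinct, exactly one complex polynomial $p$ of degree less than $m$ does so. The polynomial $\ov p$ with the conjugate coefficients also satisfies~\eqref{eq:interp}, since $\ov{z_{IJ}}=z_{JI}$ gives
$$
\ov p(z_{IJ})=\ov{p(z_{JI})}=\ov{\TT_{JI}}=\TT_{IJ}.
$$
Therefore $\ov p=p$, and every $\lambda_j$ is real.
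\end{proof}

Read as an algorithm, the proof has two steps, and only the second depends on $\TT$:
\begin{enumerate}
\item[(i)] Choose $\bu$ as in Lemma~\ref{thm:nodes}, and form the nodes $z_{IJ}$ and the vectors $\ba_j$. An admissible value of $t$ is given in Proposition~\ref{thm:integer} below.
\item[(ii)] Read off the weights from Lagrange's formula
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^{m-1}\lambda_jz^j=\sum_{I,J\in\I}\TT_{IJ}\prod_{\substack{K,L\in\I\\ (K,L)\ne(I,J)}}\frac{z-z_{KL}}{z_{IJ}-z_{KL}}.
\end{equation}
\end{enumerate}

The companion result for PS tensors~\cite[Corollary 3.3]{FJL18} has been proved along the way.

\begin{corollary}\label{thm:ps}
The PS tensors in $\C^{n^{2d}}$ are exactly the finite complex linear combinations of tensors $\ov\ba^{\od}\otimes\ba^{\od}$. Each of them has the form~\eqref{eq:dec} with unique $\lambda_0,\dots,\lambda_{m-1}\in\C$.
\end{corollary}
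\begin{proof}
Such combinations are PS by~\eqref{eq:entry}. Conversely, the equivalence of~\eqref{eq:dec} and~\eqref{eq:interp} used only that $\TT$ is PS.
\end{proof}

\subsection{Exact computation and rank}\label{sec:rank}

The exceptional values in Lemma~\ref{thm:nodes} are algebraic numbers, so $t=\pi$ is admissible for all $n$ and $d$. For exact computation an integer is preferable, and one can be named outright.

\begin{proposition}\label{thm:integer}
The conclusion of Lemma~\ref{thm:nodes} holds for every integer $t\ge 2(n+1)^{2d}$. For such $t$, the vectors $\ba_j$ lie in $\Z[\ii]^n$. If the entries of a CPS tensor have rational real and imaginary parts, then its weights in~\eqref{eq:dec} are rational.
\end{proposition}
\begin{proof}
Each polynomial~\eqref{eq:nodes} is monic and has coefficients in $\Z[\ii]$ whose moduli add up to at most $(n+1)^{2d}$. The difference $g$ of two of them is thus a nonzero polynomial over $\Z[\ii]$ whose coefficients have modulus less than $2(n+1)^{2d}$. A positive integer root of $g$ divides the lowest nonzero coefficient of $g$ in $\Z[\ii]$, and is therefore less than $2(n+1)^{2d}$. This proves the first claim, and the second is clear. For the third, the weights lie in $\mathbb{Q}(\ii)$ by~\eqref{eq:lagrange} and are real by Theorem~\ref{thm:cps}.
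\end{proof}

Interpolation at $m$ nodes takes $O(m^2)$ arithmetic operations, for instance by divided differences. For $n\ge2$ we have $n,d\le m$, so step (i) stays within the same bound. The number of operations is therefore at most quadratic in the number of free entries of a PS tensor, and no eigenvalue or root has to be computed.

The CPS rank of a CPS tensor~\cite[Definition 3.4]{FJL18} is the least number of terms $\lambda\,\ov\ba^{\od}\otimes\ba^{\od}$ with $\lambda\in\R$ that add up to it. Theorem~\ref{thm:cps} says that the $m$ tensors $\ov{\ba_j}^{\od}\otimes{\ba_j}^{\od}$ form a basis of the real vector space of CPS tensors. Hence the CPS rank never exceeds $m$, and no list of fewer than $m$ vectors can serve all CPS tensors at once. A particular tensor may of course have a shorter decomposition with vectors adapted to it.

\section{A worked example}\label{sec:example}

We apply the construction to the tensor with which Fu et al.~\cite{FJL18} separated the CPS rank from the ordinary rank. Theorem~\ref{thm:cps} accepts any $\bu$ with distinct nodes, so we pick one with small entries.

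\begin{example}
Let $n=d=2$, and let the only nonzero entries of $\TT$ be $\TT_{1122}=\TT_{2211}=1$. Then~\eqref{eq:dec} holds with $m=9$, $\ba_j=(1,(1+\ii)^j)^{\T}$ and
$$
(\lambda_0,\dots,\lambda_8)=\tfrac{1}{3200}\,(256,\,-960,\,1600,\,-1560,\,968,\,-390,\,100,\,-15,\,1).
$$
\end{example}
\begin{proof}
Take $\bu=(1,1+\ii)^{\T}$ and order $\I$ as $(1,1),(1,2),(2,2)$. The nodes and the values are
$$
(z_{IJ})=\begin{pmatrix}1&1+\ii&2\ii\\ 1-\ii&2&2+2\ii\\ -2\ii&2-2\ii&4\end{pmatrix}
\quad\mbox{and}\quad
(\TT_{IJ})=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix}.
$$
The polynomial
$$
p(z)=\tfrac{1}{3200}(z-1)(z-2)^2(z-4)(z^2-2z+2)(z^2-4z+8)
$$
equals $1$ at $\pm2\ii$ and vanishes at the other seven nodes. Expanding it gives the stated weights.
\end{proof}

We close with two limitations. First, the construction does not minimize the number of terms for a given tensor: the one above has CPS rank four~\cite[Proposition 1]{HY21}. Second, it is meant for exact arithmetic, since the interpolation problem~\eqref{eq:interp} can be badly conditioned. Finding an equally simple rank-one basis that behaves well in floating point would be of interest.

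\end{document}
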